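# THE PERTURBED TIKHONOV ALGORITHM AND THE BEST ACCURACY FOR THE SOLUTION OF MINIMAL NORM UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A maximal monotone operator satisfies an error bound, has a zero in the unit ball, and is accessible only through resolvents of operators at variational distance at most $\delta$ from it. We determine how accurately its zero of minimal norm can be computed in the worst case. In infinite dimension, for every modulus in the error bound, one step of the perturbed Tikhonov algorithm is optimal within a factor 6 among all randomized algorithms that stop after finitely many calls. In dimension $d\ge3$, for Hölder error bounds, we find the best accuracy up to constants for every number $M$ of calls above a fixed power of $d/\delta$. Here the perturbation may depend on the call, but is fixed in advance. For a linear error bound, with $D=\max\{1,d/\log M\}$, the answer is $\min\{\delta^{1/3},\delta^{1/2}D^{1/2}\}$ for subdifferentials and $\min\{\delta^{1/3},\delta^{1/2}D^{3/4}\}$ for general operators.*

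**Résumé.** — *Un opérateur maximal monotone, vérifiant une borne d'erreur et possédant un zéro dans la boule unité, n'est connu que par des résolvantes perturbées fixées à l'avance. En dimension infinie, l'algorithme de Tikhonov perturbé approche son zéro de norme minimale de façon optimale, dans le pire des cas et à un facteur 6 près, parmi tous les algorithmes finis. En dimension $d\ge3$, pour une borne höldérienne et un nombre d'appels dépassant un seuil polynomial, nous déterminons l'ordre de la meilleure précision. Cet ordre n'est pas le même pour les sous-différentiels et pour les opérateurs généraux.*

## 1. INTRODUCTION

Consider a maximal monotone operator $T$ on a real Hilbert space $H$, with a nonempty set $S$ of zeros. Our subject is the problem

(PM) « To find the element $\bar x$ of $S$ of minimal norm »,

when $T$ is known only approximately.

The regularization of A. Tikhonov [14], developed for monotone problems by F. E. Browder [8], obtains $\bar x$ as the limit of $(I+\lambda T)^{-1}0$ when $\lambda\to+\infty$. P. Tossings [15] replaced $T$ by operators $T^n$. She proved that strong convergence survives if the variational distance from $T^n$ to $T$, multiplied by $\lambda_n$, tends to zero. Her comparison with the proximal point algorithm [13] stresses that the method selects a specified solution, and records that no rate was obtained for it.

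The regularization error calls for a large $\lambda$, and the perturbation error for a small one. Does this compromise belong to the method or to the problem? Could a more elaborate use of the same perturbed resolvents do better?

Rates for the regularization itself are known under source conditions [1], [9]. Error bounds are used in [5] to obtain rates for Halpern iterations, and proximal algorithms with nonsummable errors are studied in [10]. We know of no result that determines the best accuracy for (PM) over all methods using perturbed resolvents.

We answer this question when $\|\bar x\|\le1$ and $T$ satisfies an error bound
$$\psi(\operatorname{dist}(x,S))\le\|v\|\qquad(v\in Tx,\ \|v\|\le1).$$
An algorithm knows $\psi$ and $\delta$, and may call resolvents at any points, with any parameters. Each answer comes from an operator at variational distance at most $\delta$ from $T$. This operator may depend on the call, but not on the previous calls.

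*In infinite dimension, one Tikhonov step is optimal within a factor 6, for every modulus $\psi$* (theorems 3.1 and 4.2). For $\psi(u)=u^p$, $p\ge1$, its accuracy has order $\delta^{1/(2p+1)}$. The data, taken as a whole, determine $\bar x$ to the better order $\delta^{1/(2p)}$, but finitely many calls cannot extract this information.

*In dimension $d\ge3$ and for $\psi(u)=u^p$, we describe the transition between these two orders.* Let the number $M$ of calls exceed a fixed power of $d/\delta$, and set $D=\max\{1,d/\log M\}$. Up to constants depending only on $p$, the best accuracy is
$$\min\big\{\delta^{1/(2p+1)},\ (\delta D)^{1/(2p)}\big\}\quad\text{for subdifferentials (theorem 6.2)},$$
$$\min\big\{\delta^{1/(2p+1)},\ (\delta D^{p+1/2})^{1/(2p)}\big\}\quad\text{for general operators (theorem 7.4)}.$$
In particular, an accuracy that costs polynomially many calls in convex optimization can cost $\exp(cd^{1/3})$ calls for monotone inclusions (corollary 8.1).

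Two of our tools come from the optimization of approximately convex functions. The stability of random walks under perturbation of a density was exploited by D. Applegate and R. Kannan [2] and by A. Belloni et al. [7]. Lower bounds by a hidden direction follow the tradition of A. Nemirovski and D. Yudin [11], and the closest model for ours is the work of A. Risteski and Y. Li [12]. In [2], [7] and [12] the data are perturbed function values. Our contribution lies in the reductions from resolvents to such values, in the operators showing that these reductions lose nothing, and in an extension lemma that preserves error bounds.

We first fix the setting and treat the Tikhonov algorithm and its optimality. We then pass to finite dimension, for convex functions and for general operators, and end by comparing the two cases.

*Convention.* Throughout, $H$ is separable and $0<\delta\le1/2$. We write $P_C$, $\iota_C$ and $N_C$ for the projection, the indicator function and the normal cone of a closed convex set $C$. Standard facts on monotone operators can be found in [6].

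## 2. THE VARIATIONAL METRIC AND PERTURBED RESOLVENTS

The resolvent $J^T_\lambda=(I+\lambda T)^{-1}$ is firmly nonexpansive and fixes the points of $S$. In particular, $\|a-J_\lambda^Ta\|\le\operatorname{dist}(a,S)$.

**DEFINITION 2.1** ([3], [15]): *The variational metric is*
$$\delta_{\lambda,\rho}(T^1,T^2)=\sup_{\|x\|\le\rho}\|J^{T^1}_\lambda x-J^{T^2}_\lambda x\|.$$

We fix $\rho\in[5,+\infty]$. No result depends on this choice.

**DEFINITION 2.2:** *A modulus is an increasing homeomorphism $\psi$ of $[0,+\infty)$ with $\psi(1)=1$. The class $\mathcal M_\psi$ consists of the maximal monotone operators such that $S\neq\emptyset$, $\|\bar x\|\le1$ and*
$$\psi(\operatorname{dist}(x,S))\le\|v\|\quad\text{whenever } v\in Tx,\ \|v\|\le1.\tag{EB}$$
*The class $\mathcal C_\psi$ consists of the subdifferentials of proper closed convex functions that belong to $\mathcal M_\psi$. For $\psi(u)=u^p$, $p\ge1$, we write $\mathcal M_p$ and $\mathcal C_p$.*

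**DEFINITION 2.3:** *A $\delta$-perturbed resolvent of $T$ is a Borel map $\tilde J:(0,+\infty)\times H\to H$ such that, for each $(\lambda,a)$, some maximal monotone $T'$ satisfies*
$$\tilde J(\lambda,a)=J^{T'}_\lambda a,\qquad\delta_{1,\rho}(T',T)\le\delta.$$

*Remark 2.4:* For $\lambda\ge1$, this covers the additive numerical error $e$ allowed in [15]. Indeed, $J^{T'}_\lambda a+e$ is the resolvent at $a$ of $T'(\cdot-e)-e/\lambda$, whose distance $\delta_{1,\rho}$ to $T'$ is at most $2\|e\|$.

**DEFINITION 2.5:** *An algorithm uses Borel rules, depending on a random seed and on the previous answers, to choose its next call to $\tilde J$, or to stop and return a point $\hat x$. It attains the accuracy $\varepsilon$ on a class $\mathcal F$ if, for every $T\in\mathcal F$ and every $\delta$-perturbed resolvent of $T$, it stops almost surely and*
$$\mathbb P(\|\hat x-\bar x\|\le\varepsilon)\ge2/3.$$
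*For $H=\mathbb R^d$, we denote by $E(\mathcal F;d,\delta,M)$ the infimum of the accuracies attained with at most $M$ calls.*

In the next two lemmas and in section 3, $T\in\mathcal M_\psi$ and $\tilde J$ is a $\delta$-perturbed resolvent of $T$.

**LEMMA 2.6:** *Assume $\|a\|\le2$ and $1\le\lambda\le1/\delta$. Set $\tilde y=\tilde J(\lambda,a)$ and $\tilde v=(a-\tilde y)/\lambda$. Then*

(i) $\|\tilde y-J^T_\lambda a\|\le\lambda\delta$, $\ \|\tilde y\|\le5$, *and* $\|a-\tilde y\|\le\operatorname{dist}(a,S)+\lambda\delta\le4$;

(ii) *there is $e$ such that $\|e\|\le\delta$ and $\tilde v-e\in T(\tilde y+e)$.*

*Proof:* Let $T'$ correspond to the call, and set $y=J_\lambda^Ta$, $v=(a-y)/\lambda$. Since $\|y-\bar x\|\le\|a-\bar x\|\le3$, the point $y+v\in[y,a]$ has norm at most 4. Thus $J_1^{T'}(y+v)=y+e'$ with $\|e'\|\le\delta$. This means $v-e'\in T'(y+e')$, that is,
$$y+e'=J^{T'}_\lambda\big(a-(\lambda-1)e'\big).$$
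Nonexpansiveness gives the first inequality of (i), and the others follow. The point $\tilde y+\tilde v\in[\tilde y,a]$ has norm at most 5, so (ii) holds with $e=J_1^T(\tilde y+\tilde v)-\tilde y$. ■

**LEMMA 2.7:** *For all $x\in H$,*
$$\langle\bar x,\bar x-x\rangle\le\operatorname{dist}(x,S),\qquad\|x-\bar x\|^2\le\|x\|^2-\|\bar x\|^2+2\operatorname{dist}(x,S).$$

*Proof:* The first inequality follows from $\langle\bar x,\bar x-P_Sx\rangle\le0$ and $\|\bar x\|\le1$. Expanding the square gives the second. ■

## 3. THE PERTURBED TIKHONOV ALGORITHM AND THE RESIDUAL METHOD

The arguments of this section are classical. Define $\varepsilon_\delta\in(0,1)$ by
$$\varepsilon_\delta\,\psi(\varepsilon_\delta^2)=\delta.$$
For $\psi(u)=u^p$, we have $\varepsilon_\delta=\delta^{1/(2p+1)}$.

**THEOREM 3.1:** *For $\lambda=\varepsilon_\delta/\delta$, we have $\|\tilde J(\lambda,0)-\bar x\|\le2\varepsilon_\delta$.*

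*Proof:* Note that $1/\lambda=\psi(\varepsilon_\delta^2)\le1$. Let $y=J_\lambda^T0$. Then $-y/\lambda\in Ty$ and $\|y\|\le1$, so (EB) gives $\operatorname{dist}(y,S)\le\varepsilon_\delta^2$. Monotonicity gives $\langle y,\bar x-y\rangle\ge0$. By lemma 2.7,
$$\|y-\bar x\|^2\le\langle\bar x,\bar x-y\rangle\le\varepsilon_\delta^2.$$
We conclude by lemma 2.6(i). ■

The residual method (see [14]) uses all the values of $\tilde J(1,\cdot)$ at once. It is not an algorithm in the sense of definition 2.5.

**PROPOSITION 3.2:** *Assume $\psi(u)=u^p$, $p\ge1$. Let $x$ minimize the norm, up to $\delta$, on the set $\{a:\|a-\tilde J(1,a)\|\le\delta\}$. Then $\|x-\bar x\|\le4\delta^{1/(2p)}$.*

*Proof:* The set contains $\bar x$, so $\|x\|\le\|\bar x\|+\delta$. Also $\|x-J_1^Tx\|\le2\delta$, and (EB) gives $\operatorname{dist}(x,S)\le2\delta+(2\delta)^{1/p}$. Lemma 2.7 yields $\|x-\bar x\|^2\le7\delta+2(2\delta)^{1/p}\le11\delta^{1/p}$. ■

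## 4. OPTIMALITY IN INFINITE DIMENSION

### 4.1. A family of convex problems

We tilt a solution set slightly in a direction $w$, and let the perturbation erase the tilt wherever the component along $w$ is small.

Fix a unit vector $x_0$ and write $x=(1-t)x_0+b$, with $b\in Y=x_0^\perp$. Let
$$0<\ell\le\tfrac12,\qquad0<\kappa\le1,\qquad h=\ell^2,\qquad m=\psi(3h).$$
Define two convex functions, vanishing at 0, by
$$\varphi'(t)=\psi(3\min\{t_+,h\}),\qquad\chi'(t)=\psi(3(t-h)_+).$$
Let $\sigma(s)$ be the point of $[s-\kappa^2h,s+\kappa^2h]$ nearest to 0, and let $B$ be the closed ball of $Y$ with centre 0 and radius $\kappa\ell$.

For $w\in Y$ of norm 1 or 0, set $s=\ell\langle w,b\rangle$, $K^w=\operatorname{conv}(B\cup\{\ell w\})$, and
$$f^w(x)=\varphi(t-s)+\chi(t)+\iota_{K^w}(b),$$
$$g^w(x)=\varphi(t-\sigma(s))+m|\sigma(s)|+\chi(t)+\iota_{K^w}(b).$$
The function $f^w$ will be the true one, and $g^w$ the data. Finally, set
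$$Z^w=\{x:|\langle w,b\rangle|\le\kappa\|b\|\},\qquad L=2\ell m+\sup_{|t-t'|\le\kappa^2h}|\varphi'(t)-\varphi'(t')|.$$

**PROPOSITION 4.1:**

(i) *We have $\partial f^w\in\mathcal C_\psi$, with $\bar x^w=(x_0+\ell w)/(1+\ell^2\|w\|^2)$. In particular, $\|\bar x^w-\bar x^{-w}\|\ge8\ell/5$ when $\|w\|=1$.*

(ii) *The function $g^w$ is proper, closed and convex. It is the sum of $f^w$ and an $L$-Lipschitz function, and $\delta_{1,\rho}(\partial g^w,\partial f^w)\le L$.*

(iii) *For every $\lambda>0$, $J_\lambda^{\partial g^w}=J_\lambda^{\partial f^0}$ on $Z^w$.*

*Proof:* (i) On $K^w$ we have $|s|\le h$, so the set of minimizers is $S^w=\{t\le s,\ b\in K^w\}$. The inequality $t\le s$ reads $\langle x,x_0+\ell w\rangle\ge1$. The announced point is the projection of 0 on this half-space, and it lies in $S^w$.

Let $v\in\partial f^w(x)$ with $u=t-s>0$. Then $\operatorname{dist}(x,S^w)\le u$ and $t-h\ge u-2h$. Therefore
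$$\|v\|\ge|\langle v,x_0\rangle|=\varphi'(u)+\chi'(t)\ge\psi(3\min\{u,h\})+\psi(3(u-2h)_+)\ge\psi(u).$$

(ii) The function $k(t,r)=\varphi(t-r)+m|r|$ is convex. As $0\le\varphi'\le m$, it is nonincreasing in $r$ for $r\le0$ and nondecreasing for $r\ge0$. Hence
$$k(t,\sigma(s))=\min_{|r-s|\le\kappa^2h}k(t,r)\ge\varphi(t).\tag{4.1}$$
This minimum is convex and continuous in $(t,s)$, which proves the first assertion.

We have $g^w=f^w+\Delta$, with
$$\Delta=\varphi(t-\sigma(s))-\varphi(t-s)+m|\sigma(s)|.$$
Its derivative in $t$ is bounded by the supremum appearing in $L$. In the variable $s$, both $\varphi(t-\sigma(s))$ and $\varphi(t-s)$ are nonincreasing and $m$-Lipschitz, so $\Delta$ is $2m$-Lipschitz. Thus $\Delta$ is $L$-Lipschitz in $x$.

Let $y$ and $y'$ be the images of one point under $J_1^{\partial f^w}$ and $J_1^{\partial g^w}$. Adding the strong convexity inequalities of the two proximal problems gives
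$$\|y-y'\|^2\le\Delta(y)-\Delta(y')\le L\|y-y'\|.$$

(iii) Let $x\in Z^w$. Since $\langle b,\ell w\rangle\le\kappa\ell\|b\|$, we have $P_{K^w}b=P_Bb$. Hence $y=J_\lambda^{\partial f^0}x$ is also the proximal point of $x$ for $\varphi(t)+\chi(t)+\iota_{K^w}(b)$. By (4.1), this function is a minorant of $g^w$. It agrees with $g^w$ at $y$, where $|s|\le\kappa^2h$. So $y=J_\lambda^{\partial g^w}x$. ■

### 4.2. The lower bound

**THEOREM 4.2:** *Assume $H$ is infinite-dimensional, and let $\psi$ be any modulus. Then no algorithm attains the accuracy $\varepsilon_\delta/3$ on $\mathcal C_\psi$, nor therefore on $\mathcal M_\psi$. This remains true if $\tilde J$ must be the exact resolvent of one convex function, differing from the true one by a $\delta$-Lipschitz function.*

*Proof:* Take $\ell=\varepsilon_\delta/2$. Then $2\ell m=\varepsilon_\delta\psi(3\varepsilon_\delta^2/4)<\delta$. As $\varphi'$ is uniformly continuous, we can choose $\kappa>0$ so that $L\le\delta$.

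Suppose an algorithm attains $\varepsilon_\delta/3$. Run it with the exact resolvents of $\partial f^0$, and call this the reference run. It makes finitely many calls almost surely, and returns a point $\hat x$.

Let $(w_j)$ be an orthonormal sequence in $Y$. Every point of $H$ belongs to $Z^{w_j}=Z^{-w_j}$ for all large $j$. By dominated convergence, the probability $q_j$ that the reference run makes a call outside $Z^{w_j}$ tends to 0.

When there is no such call, the runs with data $g^{w_j}$ and $g^{-w_j}$ and the same seed coincide with the reference run, by proposition 4.1(iii). The two solutions are at distance at least $4\varepsilon_\delta/5$, so $\hat x$ is within $\varepsilon_\delta/3$ of at most one of them. Adding the two probabilities of success gives $4/3\le1+2q_j$, which is false for large $j$. ■

## 5. TWO TOOLS IN FINITE DIMENSION

From now on, $H=\mathbb R^d$ with $d\ge3$, $\psi(u)=u^p$ with $p\ge1$, $M\ge2$, and
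$$D=\max\{1,\ d/\log M\},\qquad\Omega=\{x:\|x\|\le2\}.$$

### 5.1. Hidden directions

If $w$ is uniform on the unit sphere of $\mathbb R^n$, then (see [4], lemma 2.2)
$$\mathbb P(|\langle w,b\rangle|>\kappa\|b\|)\le2\exp(-n\kappa^2/2)\qquad(b\in\mathbb R^n,\ 0<\kappa<1).\tag{5.1}$$

**LEMMA 5.1:** *Let $w$ be a random vector with the same law as $-w$, and let $T^0\in\mathcal F$. To each $w$, associate $T^w\in\mathcal F$, a $\delta$-perturbed resolvent $\tilde J^w$ of $T^w$, and a set $Z^w$. Assume that $w\mapsto\bar x^w$ and $\{(w,a):a\in Z^w\}$ are Borel, and that*

(i) $\tilde J^w(\lambda,a)=J^{T^0}_\lambda a$ *for all $\lambda>0$ and $a\in Z^w$;*

(ii) $\mathbb P(a\notin Z^w)\le1/(8M)$ *for every $a$;*

(iii) $\|\bar x^w-\bar x^{-w}\|>2\varepsilon$ *for every $w$.*

*Then $E(\mathcal F;d,\delta,M)\ge\varepsilon$.*

*Proof:* Suppose an algorithm with at most $M$ calls attains $\varepsilon$. Let $\hat x$ be the output of its reference run on $T^0$. As in theorem 4.2, for each fixed $w$,
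$$\tfrac23\le\mathbb P(\|\hat x-\bar x^w\|\le\varepsilon)+\mathbb P(\text{the reference run makes a call outside }Z^w).$$
The reference run does not depend on $w$. Averaging over $w$ gives $2/3\le1/2+1/8$, a contradiction. ■

### 5.2. A random walk

The next lemma is a version, for relative errors, of the principle used in [2] and [7]. Its proof estimates a hitting time by a deformation towards the target, in the spirit of [16].

**LEMMA 5.2:** *Let $\Lambda\ge1$ and $0<\eta\le1$ be given. Assume $U:\Omega\to[1,+\infty)$ is convex and $\Lambda$-Lipschitz, with $U(z)=1$ for some $z$. Assume $\tilde U>0$ is Borel and $|\log(\tilde U/U)|\le\eta$. There is a randomized procedure that evaluates $\tilde U$ at no more than $C_0d^5\Lambda^3\exp(8d\eta)$ points, one of which satisfies $U\le2$ with probability at least $2/3$. The constant $C_0$ is absolute.*

*Proof:* Set
$$\pi=U^{-4d},\qquad\tilde\pi=\tilde U^{-4d},\qquad r=\frac1{8d\Lambda},\qquad\theta=\frac r{16d}.$$
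Let $v_r$ be the volume of a ball of radius $r$. If $\|x-y\|\le r$, then $\pi(y)\ge(1+\Lambda r)^{-4d}\pi(x)\ge\pi(x)/2$.

Start from a uniform point of $\Omega$. From $x$, draw $y$ uniformly in $B(x,r)$. If $y\in\Omega$, move to it with probability $\frac12\min\{1,\tilde\pi(y)/\tilde\pi(x)\}$. In all other cases, stay at $x$. This chain is reversible and stays in place with probability at least $1/2$. Its transition operator $P$ is therefore self-adjoint and positive semidefinite on $L^2(\tilde\pi)$.

Let $A=\{U>2\}$ and $\Theta x=(1-\theta)x+\theta z$. The proof has three parts.

[1] *For every Borel function $k\ge0$,*
$$\int_A\pi\,(k\circ\Theta)\le\exp(-\theta/2)\int_\Omega\pi k.\tag{5.2}$$

For $x\in A$, convexity gives $U(\Theta x)\le(1-\theta/2)U(x)$. A change of variables then gives (5.2) with the factor $(1-\theta/2)^{4d}(1-\theta)^{-d}$, which is at most $\exp(-d\theta/2)$.

[2] *If $\phi$ vanishes outside $A$, then*
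$$\langle\phi,(I-P)\phi\rangle_{\tilde\pi}\ge\gamma\|\phi\|_{\tilde\pi}^2,\qquad\gamma=2^{-13}\theta^2\exp(-8d\eta).$$

Set
$$k(x)=\frac1{v_r}\int_{\Omega\cap B(x,r)}(\phi(x)-\phi(y))^2\,dy,\qquad Q=\int_\Omega\pi k.$$
Both $2r^2$ and $\|\Theta x-x\|$ are at most $r/(4d)$, and $4(1-r^2)^2+r^2\le4$. Hence $\Omega\cap B(x,r)\cap B(\Theta x,r)$ contains
$$\Big\{(1-r^2)x+u:\ \|u\|\le\big(1-\tfrac1{2d}\big)r,\ \langle u,x\rangle\le0\Big\},$$
whose volume is at least $v_r/4$. Averaging over an intermediate point in this set gives
$$(\phi(x)-\phi(\Theta x))^2\le8\,\big(k(x)+k(\Theta x)\big).$$
Apply (5.2) to $k$ and to $\phi^2$. The triangle inequality in $L^2(A,\pi)$ yields
$$\|\phi\|_\pi\le(1-\theta/8)\|\phi\|_\pi+4\sqrt Q,$$
so $Q\ge2^{-10}\theta^2\|\phi\|_\pi^2$. On the other hand,
$$\langle\phi,(I-P)\phi\rangle_{\tilde\pi}=\frac1{4v_r}\iint_{\|x-y\|\le r}\min\{\tilde\pi(x),\tilde\pi(y)\}(\phi(x)-\phi(y))^2\ \ge\ \tfrac18\exp(-4d\eta)\,Q.$$
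Since $\pi\ge\exp(-4d\eta)\tilde\pi$, the claim follows.

[3] *The chain leaves $A$ quickly.*

By [2], the operator $P_A=1_AP1_A$ has norm at most $1-\gamma$. The probability that the first $n+1$ states lie in $A$ is the mean of $P_A^n1_A$ over $\Omega$. By the Cauchy-Schwarz inequality, it is at most
$$(\sup\tilde\pi/\inf\tilde\pi)^{1/2}(1-\gamma)^n\le(37\Lambda)^{2d}\exp(-\gamma n).$$
It suffices to take $n=\lceil\gamma^{-1}(2d\log(37\Lambda)+\log3)\rceil$. ■

**PROPOSITION 5.3:** *There is an absolute constant $K$ with the following property. Let $M\ge(d/\delta)^K$ and $\delta\le h\le1$. Assume*

(i) *$V:\Omega\to[1,+\infty)$ is convex and $3\delta^{-2}$-Lipschitz, with $V(\bar x)=1$ and $\operatorname{dist}(x,S)\le4hV(x)$;*

(ii) *a Borel function $\tilde V>0$ with $|\log(\tilde V/V)|\le1/(16D)$ can be evaluated at any point of $\Omega$ with at most $5/\delta$ calls.*

*Then $M$ calls suffice to find $\hat x$ such that $\|\hat x-\bar x\|\le12\sqrt h$ with probability at least $2/3$.*

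*Proof:* For each $j=0,\dots,\lceil1/h\rceil$, run the procedure of lemma 5.2 on $\tilde V(x)+(\|x\|/h-j)_+$, with $\Lambda=4\delta^{-2}$ and $\eta=1/(16D)$. Among the evaluated points where $\tilde V\le4$, return one of least norm. Return 0 if there is none.

Since $\exp(8d\eta)\le\sqrt M$, the number of calls is $O(d^5\delta^{-8}\sqrt M)$. This is at most $M$ when $K$ is large enough.

For $j=\lceil\|\bar x\|/h\rceil$, lemma 5.2 applies with $z=\bar x$. So, with probability at least $2/3$, some evaluated point has $V\le2$ and norm at most $\|\bar x\|+2h$. In that event, $\|\hat x\|\le\|\bar x\|+2h$ and $V(\hat x)\le8$. Lemma 2.7 gives $\|\hat x-\bar x\|^2\le8h+64h$. ■

## 6. APPLICATION TO CONVEX OPTIMIZATION

### 6.1. Recovering the values of the function

Let $T=\partial f\in\mathcal C_p$, with $\min f=0$, and let
$$f_\mu(x)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\mu}\Big\}$$
be the Moreau-Yosida approximation. The gradient $\nabla f_1=I-J_1^T$ is 1-Lipschitz. We integrate it along a short segment starting near $S$, so that the error stays small in relative terms.

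**LEMMA 6.1:** *Assume $\delta=\alpha h^p$, with $0<h\le1$ and $0<\alpha\le1/256$. Then $V=1+h^{-p-1}f_1$ satisfies condition (i) of proposition 5.3. With at most $5/\delta$ calls, one can evaluate a Borel function $\tilde V>0$ such that $|\log(\tilde V/V)|\le256\alpha$ on $\Omega$.*

*Proof:* Let $a\in\Omega$ and $r=\operatorname{dist}(a,S)\le3$. The Lipschitz bound follows from $\|\nabla f_1(a)\|\le3$ and $h\ge h^p\ge\delta$.

If $r>0$, take $\mu=4(4/r)^{p-1}\ge1$. Then $\|a-J^T_\mu a\|/\mu\le(r/4)^p$, so (EB) gives $\operatorname{dist}(J^T_\mu a,S)\le r/4$. Hence $\|a-J^T_\mu a\|\ge3r/4$, and
$$f_1(a)\ge f_\mu(a)\ge\frac{9r^2}{32\mu}\ge(r/4)^{p+1}.$$
With $u=r/(4h)$, we obtain
$$V(a)\ge1+u^{p+1}\ge\tfrac14(1+u)^2\ge u.\tag{6.1}$$
This proves condition (i).

Now apply lemma 2.6 with $\lambda=h/\delta$, and set $q=\tilde y+\tilde v$. Then $\|q\|\le5$, $\|a-q\|\le r+h\le4$, and $\nabla f_1(q)=\tilde v-e$. By convexity,
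$$0\le f_1(q)\le\|\nabla f_1(q)\|\operatorname{dist}(q,S)\le\frac\delta h(r+2h)(2r+h).$$
In the formula
$$f_1(a)-f_1(q)=\int_0^1\langle\nabla f_1(q+s(a-q)),a-q\rangle\,ds,$$
replace the integral by a Riemann sum with $\lceil4/\delta\rceil$ equally spaced nodes, and $\nabla f_1$ by $I-\tilde J(1,\cdot)$. Call the result $F(a)$. These replacements cause an error of at most $2\delta(r+h)$. Therefore
$$|F(a)-f_1(a)|\le2\delta(r+4h)^2/h.$$
By (6.1), the function $\tilde V=1+h^{-p-1}F$ satisfies $|\tilde V-V|\le32\alpha(1+u)^2\le128\alpha V$. Since $128\alpha\le1/2$, the conclusion follows. ■

### 6.2. The best accuracy

**THEOREM 6.2:** *Set $R=\min\{\delta^{1/(2p+1)},(\delta D)^{1/(2p)}\}$. There are $c,C>0$, depending only on $p$, such that*
$$E(\mathcal C_p;d,\delta,M)\ge cR\quad\text{for all }M\ge2,$$
$$E(\mathcal C_p;d,\delta,M)\le CR\quad\text{for all }M\ge(d/\delta)^K.$$

*Proof:* [1] *Upper bound.* Theorem 3.1 gives the first term of the minimum. For the second, take $\alpha=1/(4096D)$ and $h=(\delta/\alpha)^{1/p}$. If $h\le1$, lemma 6.1 and proposition 5.3 give the accuracy $12\sqrt h$. If $h>1$, it is enough to return 0.

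[2] *Lower bound.* Use proposition 4.1 with $\kappa^2=\min\{1,15/D\}$ and $\ell=c_1R$, where $c_1\le1/2$. We have
$$L\le3^p\ell^{2p}(2\ell+p\kappa^2),$$
which is at most $\delta$ if $c_1=c_1(p)$ is small enough.

Let $w$ be uniform on the unit sphere of $Y$. If $\kappa=1$, then $Z^w=H$. Otherwise $(d-1)\kappa^2/2\ge5\log M$, and (5.1) gives
$$\mathbb P(a\notin Z^w)\le2M^{-5}\le1/(8M).$$
Lemma 5.1 applies with $\varepsilon=\ell/2$. ■

## 7. GENERAL MAXIMAL MONOTONE OPERATORS

### 7.1. Recovering the distance to the solutions

There is now no function to integrate, but $\operatorname{dist}(\cdot,S)$ is still convex. One Tikhonov step, centred at $a$, estimates its value at $a$.

**LEMMA 7.1:** *Assume $T\in\mathcal M_p$ and $\delta=\alpha^{p+1/2}h^p$, with $0<h\le1$ and $0<\alpha\le1/8$. Set $\lambda=h/(\alpha h)^p$ and*
$$V(a)=\sqrt{1+\operatorname{dist}(a,S)^2/h^2},\qquad\tilde V(a)=\sqrt{1+\|a-\tilde J(\lambda,a)\|^2/h^2}.$$
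*Then $V$ satisfies condition (i) of proposition 5.3, and $|\log(\tilde V/V)|\le3\alpha$ on $\Omega$.*

*Proof:* The first assertion is immediate. We have $\lambda\ge8$, $\lambda\delta=\sqrt\alpha\,h$ and $\delta\le(\alpha h)^p\le\alpha h$. With the notation of lemma 2.6, set
$$y=\tilde y+e,\qquad v=\tilde v-e\in Ty,\qquad q=P_Sa,\qquad r=\|a-q\|,\qquad\tilde r=\|a-\tilde y\|.$$

Since $\|v\|\le\tilde r/\lambda+\delta\le1$, (EB) gives
$$\operatorname{dist}(y,S)\le\alpha h(\tilde r/h+1)^{1/p}\le\alpha(\tilde r+h).$$
Thus $r\le\tilde r+\alpha(\tilde r+2h)$, and $V\le(1+3\alpha)\tilde V$.

Conversely, $\lambda v=a-y-(\lambda-1)e$ and $\langle v,y-q\rangle\ge0$. Therefore
$$r^2\ge\|a-y\|^2+\|y-q\|^2-2\lambda\delta\|y-q\|\ge\|a-y\|^2-\alpha h^2.$$
It follows that $\tilde V\le\sqrt{V^2+\alpha}+\alpha\le(1+2\alpha)V$. ■

The relative error is $(\delta/h^p)^{2/(2p+1)}$, against $\delta/h^p$ in lemma 6.1. We now show that the resulting loss of accuracy is unavoidable.

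### 7.2. Monotone extension with an error bound

The following lemma lets us prescribe an operator only where an algorithm is likely to look.

**LEMMA 7.2:** *Let $S$ be nonempty, closed and convex, and let $G\subset H\times H$ be monotone. Assume every $(x,v)\in G$ satisfies*
$$\langle v,x-y\rangle\ge\operatorname{dist}(x,S)^{p+1},\qquad\forall y\in S.\tag{7.1}$$
*Then $G$ has a maximal monotone extension $T$ such that $T^{-1}0=S$ and*
$$\operatorname{dist}(x,S)^p\le2^{p+1}p\,\|v\|\qquad\text{whenever }v\in Tx.$$

*Proof:* Let $\mathcal A$ be the set of all pairs satisfying (7.1). By Zorn's lemma, choose $G'\supset G$ maximal among the monotone subsets of $\mathcal A$. It contains $S\times\{0\}$, because these pairs belong to $\mathcal A$ and are monotonically related to all of $\mathcal A$. Let $T$ be any maximal monotone extension of $G'$. It suffices to prove the error bound.

Suppose that $v_1\in Tx_1$, $\operatorname{dist}(x_1,S)=2r>0$ and $\|v_1\|\le r^p/(2p)$. Set
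$$y_1=P_Sx_1,\qquad\nu=\frac{x_1-y_1}{2r},\qquad\gamma=\langle v_1,\nu\rangle\ge0,\qquad\mu=r^p+\frac\gamma2,$$
$$x_2=\frac{x_1+y_1}2,\qquad v_2=\frac{v_1}2+\mu\nu.$$

[1] *The pair $(x_2,v_2)$ belongs to $\mathcal A$.*

For $y\in S$, we have $\langle v_1,x_1-y\rangle\ge0$ and $\langle\nu,x_2-y\rangle\ge r$. Hence
$$\langle v_2,x_2-y\rangle\ge\mu r-\gamma r/2=r^{p+1}=\operatorname{dist}(x_2,S)^{p+1}.$$

[2] *It is monotonically related to $G'$.*

Let $(x,v)\in G'$ and write $\operatorname{dist}(x,S)=sr$. Monotonicity of $T$ and (7.1) give
$$\langle v,x-x_2\rangle\ge\tfrac12\langle v_1,x-x_1\rangle+\tfrac12(sr)^{p+1}.$$
Since $\langle\nu,x-y_1\rangle\le sr$, we also have
$$\langle v_2,x-x_2\rangle\le\tfrac12\langle v_1,x-x_1\rangle+\gamma r/2+\mu(s-1)r.$$
Subtracting, we obtain
$$\langle v-v_2,x-x_2\rangle\ge r^{p+1}\Big[\tfrac12s^{p+1}+1-\big(1+\tfrac1{4p}\big)s\Big].$$
The bracket is clearly nonnegative for $s\le1-\frac1{4p}$. For $1-\frac1{4p}\le s\le1$, it is nonnegative because $s^p\ge3/4$. For $s\ge1$, it is nonnegative because $s^2/2+1\ge\sqrt2\,s$.

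By maximality, $(x_2,v_2)\in G'$. But $\langle v_1-v_2,x_1-x_2\rangle=-r^{p+1}<0$, which contradicts the monotonicity of $T$. ■

### 7.3. Operators with two hidden directions

Split $H$ orthogonally as $\mathbb Rx_0\oplus X\oplus Y$, where $\|x_0\|=1$ and $X$, $Y$ have dimension at least $d/4$. Write
$$x=x_0+\xi+b,\qquad\xi\in\mathbb Rx_0\oplus X,\quad b\in Y.$$
Fix $0<3\ell\le\kappa\le1/4$, and let $B$ be the closed ball of $Y$ with centre 0 and radius $\kappa\ell$. With $\Gamma=2^{p+3}p$, define
$$T^0x=\Gamma\|\xi\|^{p-1}\xi+N_B(b).$$
This operator belongs to $\mathcal C_p$. For a pair $w=(w_1,w_2)\in X\times Y$ of unit vectors, set
$$Z^w=\{x:\ |\langle w_1,\xi\rangle|\le\kappa\|\xi\|,\ |\langle w_2,b\rangle|\le\kappa\|b\|\}.$$

**PROPOSITION 7.3:** *There is $C_p$, depending only on $p$, with the following property. Assume*
$$C_p\,\ell^{2p}(\ell+\kappa^{2p+1})\le\delta.\tag{7.2}$$
*Then, for each $w$, there is $T^w\in\mathcal M_p$ such that*

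(i) *its zero of minimal norm is $z^w=x_0+2\ell^2(w_1/\kappa-x_0)+\ell w_2$;*

(ii) *one of its $\delta$-perturbed resolvents equals $J_\lambda^{T^0}a$ for all $\lambda>0$ and $a\in Z^w$.*

*Proof:* Set $h=2\ell^2$ and $\zeta=w_1/\kappa-x_0$, so that $z^w=x_0+h\zeta+\ell w_2$. We have $\|\zeta\|\ge1/\kappa$, whereas $\langle\zeta,\xi\rangle\le2\|\xi\|$ on $Z^w$. The proof has four parts.

[1] *The set of solutions.*

Let
$$B^w=\{b\in B:|\langle w_2,b\rangle|\le\kappa^2\ell\},\qquad S^w=\operatorname{conv}\big((x_0+B^w)\cup\{z^w\}\big).$$
For $b\in B^w$, using $h\le\kappa^2/4$, we get
$$\langle z^w,x_0+b-z^w\rangle\ge h\Big[1-(1+\kappa^2)\Big(\frac12+\frac h{\kappa^2}\Big)\Big]>0.$$
So $z^w$ is the point of least norm in $S^w$. In particular, $\|z^w\|\le\|x_0\|=1$.

[2] *A monotone graph over $Z^w$.*

Set
$$u_0=8p\kappa^2h,\qquad\beta=4\kappa u_0^p,\qquad\omega(s)=\min\{s_+,3h\}^p,\qquad\tau(b)=2\ell\langle w_2,b\rangle+\kappa^2h.$$
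On $B^w$ we have $0\le\tau\le2\kappa^2h$, while $\tau(\ell w_2)=(1+\kappa^2)h$. Let $k(\xi)=\xi/\|\xi\|-\zeta/\|\zeta\|$ for $\xi\ne0$, and $k(0)=0$.

Let $G$ be the set of pairs $(x,v)$ such that $x\in Z^w$, $b\in B$ (hence $b\in B^w$), and
$$v=u^{p-1}\xi+\nu+\beta k(\xi)-6\ell\,\omega(u-\tau)\,w_2,\tag{7.3}$$
where $u=\|\xi\|$, $\tau=\tau(b)$ and $\nu\in N_B(b)$.

The term $\nu$ is monotone. So is $k$, which is a selection of the subdifferential of $\|\xi\|-\langle\zeta,\xi\rangle/\|\zeta\|$. By the Cauchy-Schwarz inequality, the two other terms contribute to $\langle v-v',x-x'\rangle$ at least
$$(u^p-u'^p)(u-u')-3\big(\omega(u-\tau)-\omega(u'-\tau')\big)(\tau-\tau').$$
It is therefore enough to show that $(u,\tau)\mapsto(u^p,-3\omega(u-\tau))$ is monotone on the quadrant $u,\tau\ge0$.

This is clear along a segment where $u-\tau$ is constant. Along any other segment, with direction $(\dot u,\dot\tau)$, we have $0\le\omega'(u-\tau)\le pu^{p-1}$ except at finitely many points. The relevant derivative is then
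$$pu^{p-1}\dot u^2-3\omega'(u-\tau)(\dot u-\dot\tau)\dot\tau\ \ge\ \omega'(u-\tau)\,(\dot u^2-3\dot u\dot\tau+3\dot\tau^2)\ \ge\ 0.$$
Thus $G$ is monotone.

[3] *For $(x,v)\in G$ and $y\in S^w$, we have $\langle v,x-y\rangle\ge u^{p+1}/4$.*

The inequality is affine in $y$, so it suffices to consider $y\in x_0+B^w$ and $y=z^w$. In both cases the term $\nu$ contributes nonnegatively. For $y=z^w$, this holds because $\nu\neq0$ forces $\|b\|=\kappa\ell$, and then $\langle b,\ell w_2\rangle\le\|b\|^2$. This settles the case $u=0$, where $v=\nu$. Assume now $u>0$, and note that $\langle k(\xi),\xi\rangle\ge0$.

If $y=x_0+b'$ with $b'\in B^w$, then $\tau(b')\ge0$, and
$$\langle v,x-y\rangle\ge u^{p+1}-3u^{p-1}(u-\tau)_+\,\tau\ge u^{p+1}/4.$$

If $y=z^w$, we use $\langle k(\xi),\zeta\rangle\le2-1/\kappa\le-1/(2\kappa)$ and obtain
$$\langle v,x-z^w\rangle\ge u^{p+1}+h\big[-2u^p+2u_0^p+3(1-\kappa^2)\,\omega(u-\tau)\big].$$
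There are three cases.

- If $u\le u_0$, the bracket is nonnegative.
- If $u_0\le u\le3h$, then $\tau\le u/(4p)$, so $\omega(u-\tau)\ge\frac34u^p$. The bracket is again nonnegative, since $3\cdot\frac{15}{16}\cdot\frac34>2$.
- If $u\ge3h$, the right-hand side is at least $u^{p+1}-2hu^p\ge u^{p+1}/3$.

[4] *The operator and its perturbed resolvent.*

For $(x,v)\in G$, we have $x_0+b\in S^w$, so $\operatorname{dist}(x,S^w)\le u$. By [2] and [3], lemma 7.2 applies to $\{(x,4v):(x,v)\in G\}$. Multiply the resulting operator by $2^{p+1}p$. We obtain $T^w\in\mathcal M_p$, with zero set $S^w$, such that $\Gamma v\in T^wx$ for all $(x,v)\in G$. Together with [1], this proves (i).

Let $a\in Z^w$, $x=J_\lambda^{T^0}a$ and $v^0=(a-x)/\lambda\in T^0x$. The resolvent of $T^0$ multiplies each of the components $\xi$ and $b$ by a nonnegative scalar, so $x\in Z^w$. By (7.3), there is $v^1\in T^wx$ with
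$$\|v^1-v^0\|\le\Gamma\big(2\beta+6\ell(3h)^p\big)\le C_p\,\ell^{2p}(\kappa^{2p+1}+\ell),$$
for a suitable $C_p$. The operator $T'=T^w+(v^0-v^1)$ satisfies $J_\lambda^{T'}a=x$. By nonexpansiveness and (7.2), $\delta_{1,\rho}(T',T^w)\le\delta$.

We may thus answer $J_\lambda^{T^0}a$ when $a\in Z^w$, and $J_\lambda^{T^w}a$ otherwise. This proves (ii). ■

### 7.4. The best accuracy

**THEOREM 7.4:** *Set $R=\min\{\delta^{1/(2p+1)},(\delta D^{p+1/2})^{1/(2p)}\}$. There are $c,C>0$, depending only on $p$, such that*
$$E(\mathcal M_p;d,\delta,M)\ge cR\quad\text{for all }M\ge2,$$
$$E(\mathcal M_p;d,\delta,M)\le CR\quad\text{for all }M\ge(d/\delta)^K.$$

*Proof:* [1] *Upper bound.* Theorem 3.1 gives the first term. For the second, take $\alpha=1/(48D)$ and $h=(\delta\alpha^{-p-1/2})^{1/p}$. If $h\le1$, lemma 7.1 and proposition 5.3 give the accuracy $12\sqrt h$. If $h>1$, return 0.

[2] *Lower bound.* If $D<768$, it follows from theorem 6.2, since $\mathcal C_p\subset\mathcal M_p$. Otherwise take
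$$\ell=c_1R,\qquad\kappa=\max\{3\ell,\sqrt{48/D}\},\qquad c_1\le1/12.$$
Then $\kappa\le1/4$ and $\kappa^{2p+1}\le3\ell+(48/D)^{p+1/2}$. Hence (7.2) holds if $c_1=c_1(p)$ is small enough.

Choose $w_1$ and $w_2$ independently and uniformly on the unit spheres of $X$ and $Y$. By (5.1),
$$\mathbb P(a\notin Z^w)\le4\exp(-d\kappa^2/8)\le4M^{-6}\le1/(8M).$$
Since $\|z^w-z^{-w}\|\ge2\ell$, proposition 7.3 and lemma 5.1 give the lower bound $\ell/2$. ■

## 8. COMPARISON BETWEEN CONVEX OPTIMIZATION AND MONOTONE INCLUSIONS

With exact resolvents, one call gives any prescribed accuracy on both $\mathcal C_p$ and $\mathcal M_p$. With perturbed resolvents in infinite dimension, the two classes again have the same order of accuracy. In finite dimension they separate.

**COROLLARY 8.1:** *Let $p=1$ and $\delta=d^{-5}$. For large $d$, the accuracy $d^{-2}$ is attained on $\mathcal C_1$ with a number of calls polynomial in $d$. On $\mathcal M_1$, it requires at least $\exp(cd^{1/3})$ calls, where $c>0$ is absolute.*

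*Proof:* With $M=\lceil d^{6K}\rceil$, theorem 6.2 gives an accuracy $O(d^{-2}/\sqrt{\log d})$. On $\mathcal M_1$, the term $\delta^{1/3}=d^{-5/3}$ is much larger than $d^{-2}$. Theorem 7.4 therefore forces $d^{-5/2}D^{3/4}=O(d^{-2})$, whence $d/\log M=O(d^{2/3})$. ■

*Remark 8.2:* For $M\ge(d/\delta)^K$, the guarantee of theorem 3.1 has the optimal order precisely when $D$ is at least of order $\delta^{-1/(2p+1)}$ on $\mathcal C_p$, and of order $\delta^{-2/(2p+1)^2}$ on $\mathcal M_p$. For a linear error bound, these thresholds are $\delta^{-1/3}$ and $\delta^{-2/9}$.

*Remark 8.3:* Theorems 4.2 and 6.2 hold unchanged when all the calls are answered by a single perturbed convex function. The lower bound of theorem 7.4 uses perturbed operators that depend on the call, namely translates of $T^w$ by small constant vectors. We have not proved it for a single perturbed operator. In the other direction, theorem 3.1 and all the lower bounds remain valid if the perturbation may depend on the previous calls, but our analysis of the random walk does not cover that case.
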